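\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\title{\Large Median regression with pure differential privacy:\\ a computational threshold at $d^{4/3}$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
How many records does a median regression need if it must be accurate, fast and $(\epsilon,0)$-differentially private? We study this question for $d$ Gaussian covariates with an unknown covariance matrix of polynomial condition number. About $d$ records suffice in exponential time, whereas the best earlier polynomial-time method uses about $d^2$, even for Gaussian errors. Three algorithms are given. The first privately fits least squares to a vector of signs. The second iterates it and solves median regression in polynomial time with $\tilde O(d^{4/3})$ records, under no moment condition on the errors. The third is a reduction showing that any smaller exponent would refute the planted sparse vector conjecture. The reduction needs only success probability $2/3$ and Gaussian errors. In that setting $\tilde O(d)$ records are known to suffice in polynomial time under approximate privacy. Hence, under the conjecture, pure and approximate privacy need nearly the same number of records for regression, but polynomially different numbers once the estimator must be efficient.

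\noindent\textbf{keywords}: median regression, pure differential privacy, computational threshold, planted sparse vector

\section{Introduction}

A private regression method is judged by its privacy guarantee, its accuracy and its running time. Chen, Miao and Tang \cite{CMT} compare three methods for median regression on these criteria, aiming at pure differential privacy. Their error bounds are relative to a ridge penalized fit and deteriorate as the penalty vanishes.\footnote{No result of \cite{CMT} is used here. The privacy proof of its first algorithm omits a Jacobian factor; see \cite{CMS} for the role of this factor.} With strongly correlated covariates, however, only a very small penalty is harmless. This paper asks whether the three goals are compatible in that case.

For linear regression with Gaussian covariates and errors, any two of them are. With unlimited time, pure privacy needs a number of records nearly linear in the dimension $d$; see \cite{AUZ} and the end of Section 3.2. With approximate privacy, a nearly linear number suffices in polynomial time \cite{Brown}. For pure privacy in polynomial time, with logarithmic dependence on the condition number, the best bound we know is the $\tilde O(d^2)$ of \cite{ABMT}. The evidence of hardness in \cite{ABMT,ABCS} is inherited from robust regression, because a private estimator with a very small failure probability is robust \cite{GH}. That argument gives no superlinear bound for an estimator that may fail with constant probability.

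We consider $n$ independent records $(X_i,Y_i)\in\R^d\times\R$ from the model
\begin{equation}\label{model}
Y=X^\T\beta+u,\qquad X\sim N(0,\Sigma),\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|\beta\|\le\kappa .
\end{equation}
Given $X$, the error $u$ has median zero and a density that is at most $1$ everywhere and at least $1/10$ on $[-1,1]$. Thus $u$ may be skewed, heteroscedastic or Cauchy. The bound $\kappa\ge1$ is known, while $\Sigma$ and the law of $u$ are not. Write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. An estimator is called \emph{$\alpha$-accurate} if $\|\hat\beta-\beta\|_\Sigma\le\alpha$ with probability at least $2/3$ under every distribution in the model. Privacy is required on all datasets.

\begin{theorem}\label{main}
Let $0<\epsilon\le1$ and $0<\alpha\le1/2$.

(a) There is an absolute constant $C$ such that, if
\begin{equation}\label{size}
n\ge C\log^8(n\kappa)\left(\frac{d^{4/3}}{\epsilon^{2/3}}+\frac{d}{\alpha^2\epsilon}\right),
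\end{equation}
then some $(\epsilon,0)$-differentially private estimator is $\alpha$-accurate and runs in polynomial time on every input.

(b) Assume the planted sparse vector conjecture (Conjecture \ref{conj}). Let $\kappa\ge10^7d$ and fix $\eta>0$. No polynomial-time $(\epsilon,0)$-differentially private estimator is $\alpha$-accurate for all large $d$ with
$$d\le n\le d^{4/3-\eta}/\epsilon^{2/3}.$$
This remains true if $u$ is known to be $N(0,1)$ and independent of $X$.
\end{theorem}

Part (a) and the reduction behind part (b) are unconditional. The idea of the reduction is the following. Suppose that some covariates already explain the response on all but $k$ records. Then further covariates can be added whose coefficients are determined by those $k$ records alone. Pure privacy forbids learning these coefficients when $k$ is much smaller than $d/\epsilon$. An estimator that does learn them has therefore shown that no such explanation exists, and showing this is believed to be hard when $n$ is much smaller than $(kd)^{2/3}$.

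\section{Backgrounds and definitions}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\langle A,B\rangle=\tr(A^\T B)$, and $C$ denotes absolute constants. The notation $\tilde O$ hides logarithmic factors. Numerical routines work to polynomially many bits. Standard bounds for Gaussian vectors and matrices are taken from \cite{Ver}. Two datasets of size $n$ are neighbours if they differ in one record.

\begin{definition}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$$
for all neighbours $D,D'$ and all events $S$. Privacy is called pure if $\delta=0$ and approximate otherwise.
\end{definition}

Applying the definition $k$ times gives group privacy \cite{DR}: if $D$ and $D'$ differ in at most $k$ records, then
\begin{equation}\label{group}
\Pr(\mathcal A(D)\in S)\le e^{k\epsilon}\big(\Pr(\mathcal A(D')\in S)+k\delta\big).
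\end{equation}
We use two known results. The first follows from Theorem 5.1 of \cite{Tropp}, and the second is from \cite{LV}.

\begin{lemma}\label{chernoff}
If $A_1,\ldots,A_n$ are independent random positive semidefinite matrices of order $N$, then
$$\E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\E A_i\Big\|+C\log(2N)\,\E\max_i\|A_i\|.$$
\end{lemma}

\begin{lemma}\label{sampling}
Let $F$ be a convex $\Lambda$-Lipschitz function on $[-R,R]^d$, given by an evaluation oracle. In time polynomial in $d$, $\log(2+\Lambda R)$, $1/\eta$ and $\log(1/\zeta)$, one can estimate $\int e^{-F}$ within a factor $e^{\pm\eta}$ with probability $1-\zeta$, and one can sample within total variation $\zeta$ of the density proportional to $e^{-F}$.
\end{lemma}

Next we describe the hardness assumption. It concerns a matrix $Z\in\R^{n\times(p+1)}$ and a sparsity level $\rho\le1/2$.

\begin{definition}
Under the null distribution, $Z$ has independent $N(0,1)$ entries. Under the planted distribution, a unit vector $v$ is drawn uniformly, and then the rows are drawn independently from $N(0,I+\lambda_ivv^\T)$. Here the $\lambda_i$ are independent, and
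$$\lambda_i=\begin{cases}-(1-n^{-2})&\text{with probability }1-\rho,\\ (1-n^{-2})(1-\rho)/\rho&\text{with probability }\rho.\end{cases}$$
\end{definition}

The rows have covariance $I$ in both cases. In the planted case, all but about $\rho n$ entries of $Zv$ are of order $1/n$.

\begin{conjecture}[Planted sparse vector]\label{conj}
Fix $\eta>0$. Let $n\ge p$ and $\rho$ be functions of $p$ with $p^{\eta-1}\sqrt n\le\rho\le1/2$. No randomized polynomial-time test has acceptance probabilities under the two distributions that differ by a positive constant for all large $p$.
\end{conjecture}

The threshold $\rho\approx\sqrt n/p$ is due to Mao and Wein \cite{MW}. They show that a spectral method derived from \cite{HSSS} works below it and that low-degree polynomials fail above it; related evidence appears in \cite{CdO,DHPT}. Lattice methods do better when the planted entries are exactly discrete \cite{ZSWB}, which is why we use continuous, noisy entries. The calculation of \cite{MW} carries over to this version.

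\begin{proposition}
Let $f$ be a polynomial in $Z$ of degree at most $r\le p\rho^2/2$, with mean $0$ and variance $1$ under the null distribution. Its squared mean under the planted distribution is at most $\exp(8nr^2/(p\rho)^2)-1$.
\end{proposition}
\begin{proof}
The squared mean is at most the sum of the squared planted means of the orthonormal Hermite polynomials of degrees $1$ to $r$. Let $t=\langle v,v'\rangle$ for independent uniform unit vectors. Since the rows are independent given $v$, this sum is the expectation of the terms of degrees $1$ to $r$ in the formal series
$$\Big(\sum_{j\ge0}\tbinom{2j}{j}4^{-j}(\E\lambda_1^j)^2t^{2j}\Big)^n .$$
We have $\E\lambda_1=0$, $|\E\lambda_1^j|\le2\rho^{1-j}$ for $j\ge2$, and $\E t^{2j}\le(r/p)^j$ for $2j\le r$. So the sum is at most $\big(1+4\rho^2\sum_{j\ge2}(r/(p\rho^2))^j\big)^n-1$, which gives the claim.
\end{proof}

In the range of the conjecture, this bound tends to zero even for $r=p^{\eta/2}$.

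\section{Algorithms}

Algorithms 1 and 2 prove part (a) of Theorem \ref{main}, and Algorithm 3 proves part (b).

\subsection{Algorithm 1}

The first algorithm fits least squares to records $(X_i,s_i)$ with $s_i\in\{-1,1\}$. It is an exponential mechanism \cite{MT} that charges for each discarded record, in the spirit of inverse sensitivity \cite{AD}. The use of semidefinite relaxations in such mechanisms comes from \cite{HKMN,ABMT}, and relaxations of trimmed regression appear in \cite{KKM}.

Put $\tilde X_i=(X_i,-s_i)\in\R^{d+1}$. For $\theta\in\R^d$ and an integer $t\ge1$, let $\mathcal K_t(\theta)$ be the set of positive semidefinite block matrices $V=(V_{ij})_{0\le i,j\le n}$, with blocks of order $d+1$, such that
\begin{equation}\label{cone}
V_{ij}=V_{ij}^\T,\qquad V_{ii}=V_{0i},\qquad \sum_{i=1}^nV_{ii}\preceq tV_{00},
\end{equation}
the last column of $V_{00}$ is $v=(\theta,1)$, and $\tr V_{00}\le20d\kappa^2$. Define
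\begin{equation}\label{ft}
f_t(\theta)=\min_{V\in\mathcal K_t(\theta)}\ \sum_{i=1}^n\tilde X_i^\T(V_{00}-V_{ii})\tilde X_i .
\end{equation}
The intended solutions are $V_{ij}=a_ia_jvv^\T$, where $a_0=1$ and $a_1,\ldots,a_n\in\{0,1\}$ mark at most $t$ discarded records. Each term of (\ref{ft}) is nonnegative, since $V_{00}-V_{ii}=V_{00}-V_{0i}-V_{i0}+V_{ii}\succeq0$. The constraints are jointly convex in $(V,\theta)$. Hence, on $[-4\kappa,4\kappa]^d$, the function $f_t$ is convex, it vanishes for $t\ge n$, and
\begin{equation}\label{rss}
0\le f_t(\theta)\le S(\theta):=\sum_i(X_i^\T\theta-s_i)^2 .
\end{equation}

\medskip\noindent\textbf{Algorithm 1:}\\
\textbf{Inputs:} records $(X_i,s_i)_{i\le n}$, privacy parameter $\epsilon$, and numbers $\kappa$, $b\in(0,1]$ and $L\ge\log(n\kappa)$.
\begin{enumerate}
\item Replace $X_i$ by $0$ whenever $\|X_i\|>n$.
\item Put $T=nb^2/(dL^2)$ and $F_t=\max\{f_t,\ n-4nb^2\}$.
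\item Draw $\theta$ from $\Theta=[-2\kappa,2\kappa]^d$ with density proportional to
$$q(\theta)=\sum_{t\ge1}\exp\big(-\epsilon t/4-F_t(\theta)/T\big).$$
\item Cut $\Theta$ into $N=\lceil4\kappa n^2\rceil^d$ equal cubes. With probability $1-1/n$ select the cube containing $\theta$, and otherwise select a uniformly random cube.
\end{enumerate}
\textbf{Output} the centre $\hat\theta$ of the selected cube.
\medskip

Step 4 is the usual device for keeping privacy pure when Step 3 is carried out approximately.

\begin{theorem}\label{priv1}
Algorithm 1 has an $(\epsilon,0)$-differentially private implementation whose running time is polynomial in $n$, $d$, $L$, $1/\epsilon$ and $1/b$.
\end{theorem}
\begin{proof}
Let $D,D'$ differ in record $j$, and take $V\in\mathcal K_t(\theta)$. Define $V'_{ik}=V_{\pi(i)\pi(k)}$, where $\pi(j)=0$ and $\pi(i)=i$ for $i\ne j$. Then $V'\in\mathcal K_{t+1}(\theta)$. In (\ref{ft}), the $j$-th term for $V'$ is zero whatever the $j$-th record is, and the other terms are unchanged. Hence
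$$f_{t+1}(\theta;D')\le f_t(\theta;D).$$
It follows that $q(\theta;D')\ge e^{-\epsilon/4}q(\theta;D)$, and the same holds with $D$ and $D'$ exchanged. After normalization, Step 3 is $(\epsilon/2,0)$-differentially private.

The terms with $t\ge n$ are constant in $\theta$, so $q$ is a sum of $n$ log-concave functions. By convexity and (\ref{rss}), each $f_t$ has a Lipschitz constant on $\Theta$ polynomial in $n,d,\kappa$. The program (\ref{ft}) has a bounded feasible set. It is strictly feasible at
$$V_{ij}=\E(a_ia_j)\big(vv^\T+\operatorname{diag}(I_d,0)\big),$$
where $a_0=1$ and the other $a_i$ are independent Bernoulli$(1/(2n))$. So the ellipsoid method \cite{GLS} evaluates $f_t$ to any polynomial number of bits in polynomial time.

By Lemma \ref{sampling}, estimate the $n$ integrals within factors $e^{\pm\epsilon/8}$, choose a component in proportion to the estimates, and sample from it. Let $P$ and $\tilde P$ be the probabilities that the exact and the computed samples lie in a given cube. Then
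$$e^{-\epsilon/4}P-(n+1)\zeta\le\tilde P\le e^{\epsilon/4}P+(n+1)\zeta .$$
Take $(n+1)\zeta=\epsilon/(8nN)$, so that $\log(1/\zeta)$ is polynomial. Step 4 adds $1/(nN)$ to the probability of each cube, which absorbs the additive error. Every output probability is therefore within a factor $e^{\pm\epsilon/4}$ of its exact value. The total privacy loss is at most $\epsilon/2+2(\epsilon/4)=\epsilon$.
\end{proof}

For accuracy, the relaxation must recognize that $t$ records cannot carry much of the variance in any direction. That this can be certified at about $n=(td)^{2/3}$ is due to Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}. The next two lemmas give a direct certificate that fits the constraints (\ref{cone}). The exchange of factors in the first is a standard device for random tensors \cite{HSS}.

For $x_1,\ldots,x_n\in\R^d$, put
$$Q_i=x_ix_i^\T-I,\qquad B=\max\Big\{1,\ \max_i\|x_i\|^2,\ \max_{i\ne j}(x_i^\T x_j)^2\Big\}.$$
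Note that $Q_i^2\preceq Bx_ix_i^\T+I$. Let $M$ be the symmetric block matrix with $M_{ii}=0$ and $M_{ij}=Q_jQ_i$ for $i\ne j$. The order of the two factors matters.

\begin{lemma}\label{cert}
Let $\xi_0,\ldots,\xi_n$ be random vectors in $\R^d$ whose blocks $U_{ij}=\E\xi_i\xi_j^\T$ satisfy (\ref{cone}). For fixed $x_1,\ldots,x_n$,
$$\sum_{i=1}^n\E(x_i^\T\xi_i)^2\le\Big(2t+B+2\sqrt{t(\|M\|+1)}\Big)\,\E\|\xi_0\|^2 .$$
\end{lemma}
\begin{proof}
Call the left side $A$ and put $\nu=\E\|\xi_0\|^2$. All sums below run over $1,\ldots,n$. Since $U_{ii}=U_{0i}$ and $\sum_i\tr U_{ii}\le t\nu$,
$$A\le t\nu+\E\,\xi_0^\T\sum_iQ_i\xi_i\le t\nu+\Big(\nu\sum_{i,j}\langle Q_iQ_j,U_{ij}\rangle\Big)^{1/2}.$$
The terms with $i=j$ add up to at most $BA+t\nu$. Because $U_{ij}$ is symmetric, $\langle Q_iQ_j,U_{ij}\rangle=\langle Q_jQ_i,U_{ij}\rangle$. So the terms with $i\ne j$ add up to the inner product of $M$ with the positive semidefinite matrix $(U_{ij})_{i,j\ge1}$, which is at most $\|M\|t\nu$. Therefore
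$$A\le t\nu+\sqrt{\nu BA}+\nu\sqrt{t(\|M\|+1)}.$$
Using $\sqrt{\nu BA}\le(A+\nu B)/2$ gives the result.
\end{proof}

\begin{lemma}\label{norm}
If the $x_i$ are independent $N(0,I_d)$ and $n\ge\max\{d,2\}$, then $\E B^4\le Cd^4\log^8n$ and $\E\|M\|^2\le Cn(n+d^2)\log^5n$.
\end{lemma}
\begin{proof}
The variables $\|x_i\|^2/d$ and $x_i^\T x_j/\sqrt d$, $i\ne j$, have bounded subexponential norms. This gives the first bound.

For $J\subseteq\{1,\ldots,n\}$, let $M^J$ keep only the blocks of $M$ with $i\in J$ and $j\notin J$. Since $M$ is four times the average of $M^J$ over all $J$, it suffices to bound $\E\|M^J\|^2$ for a fixed $J$. Let $R_i=(Q_jQ_i)_{j\notin J}$ be the $i$-th block row, so that $\|M^J\|^2=\|\sum_{i\in J}R_i^\T R_i\|$. Given $(x_j)_{j\notin J}$, the $R_i$ are independent. We bound the two terms in Lemma \ref{chernoff}.

For a fixed matrix $A$ we have $\E\langle Q_i,A\rangle^2\le2\|A\|_F^2$. Let $w=(w_j)_{j\notin J}$ with $w_j\in\R^d$, and let $Q_j^{(a)}$ be the $a$-th column of $Q_j$. The $a$-th coordinate of $R_iw$ is $\langle Q_i,\sum_jQ_j^{(a)}w_j^\T\rangle$. Taking the expectation over $x_i$,
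$$\E_{x_i}\|R_iw\|^2\le2\sum_{a=1}^d\Big\|\sum_jQ_j^{(a)}w_j^\T\Big\|_F^2=2\sum_{c=1}^d\Big\|\sum_jw_{jc}Q_j\Big\|_F^2\le2\Gamma\|w\|^2,$$
where $\Gamma=\|\sum_{j\notin J}\operatorname{vec}(Q_j)\operatorname{vec}(Q_j)^\T\|$. Each summand in $\Gamma$ has mean at most $2I$ and norm at most $B^2+d$. So Lemma \ref{chernoff} gives $\E\Gamma\le C(n+d^2\log^5n)$.

Next, $Q_jx_i=(x_i^\T x_j)x_j-x_i$, and hence
$$Q_jQ_i^2Q_j\preceq2B\big(Bx_jx_j^\T+x_ix_i^\T\big)+Bx_jx_j^\T+I .$$
Summing over $j\notin J$ gives $\|R_i\|^2\le3B^2\big(n+\|\sum_{j=1}^nx_jx_j^\T\|\big)$. Since $\E\|\sum_jx_jx_j^\T\|^2\le Cn^2$, the Cauchy--Schwarz inequality gives $\E\max_i\|R_i\|^2\le Cnd^2\log^4n$. Applying Lemma \ref{chernoff} conditionally and then averaging,
$$\E\|M^J\|^2\le4n\,\E\Gamma+Cnd^2\log^5n\le Cn(n+d^2)\log^5n.\qedhere$$
\end{proof}

From now on $\gamma=10^{-3}$.

\begin{theorem}\label{acc1}
Let $(X_i,s_i)$ be i.i.d., with $X_i\sim N(0,\Sigma)$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. Suppose that $\theta^*=\Sigma^{-1}\E(s_1X_1)$ satisfies $\|\theta^*\|_\Sigma\le b$, and that
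\begin{equation}\label{size1}
n\ge C_0L^7\left(\frac{d^{4/3}}{\epsilon^{2/3}}+\frac d{b^2\epsilon}\right)
\end{equation}
for a sufficiently large absolute constant $C_0$. Then the output of Algorithm 1 satisfies $\|\hat\theta-\theta^*\|_\Sigma\le\gamma b$ with probability at least $1-C/L^2$.
\end{theorem}
\begin{proof}
Since $L\ge\log n$, a large $C_0$ makes $L$ large. Put
$$x_i=\Sigma^{-1/2}X_i,\quad e_i=s_i-X_i^\T\theta^*,\quad h=\sum_ie_ix_i,\quad H=\|h\|^2/n,\quad S^*=\sum_ie_i^2 .$$
These quantities are used only in the analysis. We have $\E e_ix_i=0$, and $X_i^\T\theta^*$ is Gaussian with variance at most $1$. Hence $\E H\le Cd$. By Lemma \ref{norm}, Markov's inequality and Gaussian concentration, the following hold with probability at least $1-C/L^2$:
$$\tfrac n2I\preceq\sum_ix_ix_i^\T\preceq2nI,\qquad\max_ie_i^2\le L^2,\qquad H\le dL^2,$$
$$B\le dL^4,\qquad\|M\|\le(n+d\sqrt n)L^4 .$$
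Fix such a dataset. Step 1 does not change it. With $K=\lceil dL^3/\epsilon\rceil$, condition (\ref{size1}) gives
\begin{equation}\label{conds}
2K+B+2\sqrt{K(\|M\|+1)}\le\frac n{16},\qquad T\ge\frac{16L^2}\epsilon,\qquad9H+3\le\frac{n\gamma^2b^2}{32}.
\end{equation}

\emph{A lower bound on $f_t$.} Let $t\le K$ and $V\in\mathcal K_t(\theta)$. Choose auxiliary random vectors $v_i=(\theta_i,\tau_i)\in\R^d\times\R$ with $\E v_iv_j^\T=V_{ij}$. Put $\xi_i=\Sigma^{1/2}(\theta_i-\tau_i\theta^*)$ and $\nu=\E\|\xi_0\|^2$. The $\xi_i$ are images of the $v_i$ under one linear map, so Lemma \ref{cert} applies to them. Moreover,
$$\tilde X_i^\T v_j=x_i^\T\xi_j-e_i\tau_j,\quad\E\tau_0^2=1,\quad\sum_{i\ge1}\E\tau_i^2\le t,\quad\E\tau_0\xi_0=\Sigma^{1/2}(\theta-\theta^*).$$
In particular $\nu\ge\|\theta-\theta^*\|_\Sigma^2$. Expanding the square gives
$$\sum_i\tilde X_i^\T V_{00}\tilde X_i\ge S^*+\frac n2\nu-2\|h\|\sqrt\nu\ge S^*+\frac{3n}8\nu-8H .$$
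By Lemma \ref{cert} and (\ref{conds}),
$$\sum_i\tilde X_i^\T V_{ii}\tilde X_i\le2\sum_i\E(x_i^\T\xi_i)^2+2tL^2\le\frac n8\nu+2tL^2 .$$
Subtracting, we obtain
\begin{equation}\label{lower}
f_t(\theta)\ge S^*+\frac n4\|\theta-\theta^*\|_\Sigma^2-8H-2tL^2\qquad(t\le K).
\end{equation}

\emph{The normalizing constant.} Expanding $S$ around $\theta^*$ gives
$$S^*-2H\le S(\theta)\le S^*+H+3n\|\theta-\theta^*\|_\Sigma^2 .$$
Since $S(0)=n$ and $H\le nb^2$, it follows that
\begin{equation}\label{floor}
S^*-6nb^2\le n-4nb^2\le S^* .
\end{equation}
Consider the cube with centre $\theta^*$ and half-width $(nd)^{-1/2}$. It lies in $\Theta$, because $\|\theta^*\|\le\sqrt\kappa$, and it fills at least a fraction $e^{-2dL}$ of $\Theta$. On this cube $F_1\le S^*+H+3$, by (\ref{rss}) and (\ref{floor}). Therefore
$$\int_\Theta q\ge\operatorname{vol}(\Theta)\exp\big(-2dL-1-(S^*+H+3)/T\big).$$

\emph{The error probability.} Recall that $nb^2/T=dL^2$. By (\ref{conds}) and (\ref{lower}), the terms with $t\le K$ contribute at most
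$$\frac8\epsilon\exp\big(2dL+1-\gamma^2dL^2/32\big)$$
to the probability that $\|\theta-\theta^*\|_\Sigma>\gamma b/2$. By (\ref{floor}), the terms with $t>K$ contribute at most
$$\frac4\epsilon\exp\big(2dL+1+7dL^2-dL^3/4\big).$$
Both are at most $e^{-L}$, because $1/\epsilon\le n\le e^L$ and $L$ is large. Step 4 discards $\theta$ with probability $1/n$, and otherwise moves it by at most $1/n\le\gamma b/2$. The implementation in Theorem \ref{priv1} multiplies probabilities by at most $e^{1/4}$. This proves the theorem.
\end{proof}

\subsection{Algorithm 2}

Regressing the signs of the current residuals on the covariates estimates a descent direction for the absolute loss, already preconditioned by $\Sigma^{-1}$. The second algorithm follows these directions. Like the third algorithm of \cite{CMT}, it uses a fresh batch for every step.

\medskip\noindent\textbf{Algorithm 2:}\\
\textbf{Inputs:} records $(X_i,Y_i)_{i\le n}$, privacy parameter $\epsilon$, and numbers $\kappa$ and $\alpha$.
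\begin{enumerate}
\item Put $L=\log(n\kappa)$ and $r_j=\kappa(1-\gamma^2)^j$. Let $N_0$ be the least $j$ with $r_j\le\alpha$.
\item Form $N_0$ disjoint batches of size $\lfloor n/N_0\rfloor$, and set $\beta_0=0$.
\item For $j=0,\ldots,N_0-1$, run Algorithm 1 on a new batch, with
$$s_i=\operatorname{sign}(Y_i-X_i^\T\beta_j),\qquad b=b_j:=\min\{1,2r_j\},$$
where $\operatorname{sign}(0)=1$. From its output $\hat\theta_j$, set $\beta_{j+1}=\beta_j+(\gamma r_j/b_j)\hat\theta_j$.
\end{enumerate}
\textbf{Output} $\hat\beta=\beta_{N_0}$.

\begin{theorem}\label{acc2}
Algorithm 2 is $(\epsilon,0)$-differentially private. Under (\ref{size}), it runs in polynomial time and is $\alpha$-accurate.
\end{theorem}
\begin{proof}
A record enters only one call of Algorithm 1. Earlier calls do not depend on it, and later calls depend on it only through the output of that call. Privacy and running time therefore follow from Theorem \ref{priv1}.

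We show by induction that $\|\beta_j-\beta\|_\Sigma\le r_j$. This holds for $j=0$. Condition on the earlier batches, and write $r=r_j$, $b=b_j$, $\Delta=\Sigma^{1/2}(\beta-\beta_j)$ and $x=\Sigma^{-1/2}X$. Define $\phi_x(z)=\E(\operatorname{sign}(u+z)\mid x)$. The assumptions on $u$ give
$$|\phi_x(z)|\le\min\{1,2|z|\},\qquad z\phi_x(z)\ge\tfrac15\min\{z^2,|z|\}.$$
The target $\theta^*$ of the current call satisfies
$$g:=\Sigma^{1/2}\theta^*=\E\,x\,\phi_x(x^\T\Delta).$$
By Cauchy--Schwarz, $\|g\|\le\min\{1,2\|\Delta\|\}\le b$. Since $|x^\T\Delta|\ge\|\Delta\|$ with probability at least $1/4$,
$$g^\T\Delta\ge\tfrac1{20}\min\{\|\Delta\|^2,\|\Delta\|\}.$$

We have $N_0\le CL$ and $b\ge\alpha$, so (\ref{size}) implies (\ref{size1}) for each batch. By Theorem \ref{acc1}, except with probability $C/L^2$, the vector $\hat g=\Sigma^{1/2}\hat\theta_j$ satisfies $\|\hat g-g\|\le\gamma b$, and hence $\|\hat g\|\le2b$. The next error is $\Delta'=\Delta-(\gamma r/b)\hat g$.

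If $\|\Delta\|\le r/2$, then $\|\Delta'\|\le r/2+2\gamma r\le r_{j+1}$. Otherwise $g^\T\Delta\ge rb/160$, and
$$\|\Delta'\|^2\le r^2\Big(1-2\gamma\big(\tfrac1{160}-\gamma\big)+4\gamma^2\Big)\le r^2(1-\gamma^2)^2 .$$
This completes the induction. The total failure probability is at most $CN_0/L^2$, which is below $1/3$ when the constant in (\ref{size}) is large.
\end{proof}

Only the relaxation is responsible for the term $d^{4/3}$. Suppose that (\ref{ft}) is minimized over the intended solutions alone, and Step 3 of Algorithm 1 is done by exhaustive computation. The privacy proof is unchanged. A union bound shows that, with probability at least $1-e^{-L}$, every set of at most $K$ indices has $\|\sum x_ix_i^\T\|\le C(d+KL)$. This can replace Lemma \ref{cert} in the proof of (\ref{lower}). Thus $\tilde O(d/(\alpha^2\epsilon))$ records suffice in exponential time.

\subsection{Algorithm 3}

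The last algorithm turns any private estimator into a test. Its use of group privacy is a packing argument, as in \cite{HT}. The new step is a random shear of the covariates that erases a secret from all well-fitted records, without knowledge of which records these are. Let $d=2p$, and write the rows of $Z\in\R^{n\times(p+1)}$ as $(y_i,z_i)\in\R\times\R^p$.

\begin{definition}
The matrix $Z$ is $k$-fittable if there are $\ell\in\R^p$ and a set $J$ of at most $k$ rows such that
$$\|\ell\|\le10\sqrt p,\qquad\sum_{i\notin J}(y_i-\ell^\T z_i)^2\le p/100 .$$
\end{definition}

\noindent\textbf{Algorithm 3:}\\
\textbf{Inputs:} a matrix $Z$ and an estimator $\mathcal A$ for $n$ records in dimension $d$.
\begin{enumerate}
\item Independently draw a uniform $\omega\in\{\pm p^{-1/2}\}^p$, vectors $g_i\sim N(0,I_p)$, and a $p\times p$ matrix $G$ with independent $N(0,1)$ entries.
\item Put $W_i=y_i\omega+g_i$, and form the dataset $D$ with records
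$$X_i=\frac1{10}\left(z_i,\ \frac{W_i+100Gz_i}{100\sqrt p}\right),\qquad Y_i=\sqrt2\,y_i .$$
\item Compute $\hat\beta=\mathcal A(D)$. Let $\hat w$ be the vector of its last $p$ coordinates, divided by $1000\sqrt p$.
\end{enumerate}
\textbf{Output} ``accept'' if $\|\hat w-\omega/\sqrt2\|\le1/2$, and ``reject'' otherwise.

\begin{theorem}\label{red}
Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private. Suppose that it is $1/2$-accurate for model (\ref{model}) with $\kappa=10^7d$ and independent $N(0,1)$ errors.

(i) Under the null distribution, Algorithm 3 accepts with probability at least $2/3-2e^{-p/2}$.

(ii) On every $k$-fittable matrix, it accepts with probability at most $e^{k\epsilon}(e^{-d/20}+k\delta)$.
\end{theorem}
\begin{proof}
(i) Condition on $\omega$ and $G$. Except with probability $2e^{-p/2}$, we have $\|G\|\le3\sqrt p$. The records are i.i.d.\ and Gaussian. The pair $(y_i,W_i)$ is independent of $z_i$, and given $W_i$ the variable $y_i$ is $N(\omega^\T W_i/2,\,1/2)$. Hence
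$$Y_i=\omega^\T W_i/\sqrt2+u_i,$$
where $u_i\sim N(0,1)$ is independent of $(z_i,W_i)$. We can write $X_i=A(z_i,W_i)$, where
$$A=\frac1{10}\begin{pmatrix}I&0\\G/\sqrt p&I/(100\sqrt p)\end{pmatrix},\qquad A^{-1}=10\begin{pmatrix}I&0\\-100G&100\sqrt p\,I\end{pmatrix}.$$
Here $\|A\|\le0.4$ and $\|A^{-1}\|\le4000\sqrt p$. The covariance of $(z_i,W_i)$ lies between $I$ and $2I$. So $D$ follows model (\ref{model}) with $\kappa=10^7d$ and $A^\T\beta=(0,\omega/\sqrt2)$. The last $p$ coordinates of $A^\T\hat\beta$ form $\hat w$, and therefore
$$\|\hat w-\omega/\sqrt2\|\le\|A^\T(\hat\beta-\beta)\|\le\|\hat\beta-\beta\|_\Sigma .$$
The accuracy of $\mathcal A$ gives (i).

(ii) Fix $Z$, together with $\ell$ and $J$, and put $e_i=y_i-\ell^\T z_i$. Let $D^0$ be $D$ with the records in $J$ replaced by zero. Let $P^0$ be the acceptance probability when $\mathcal A$ is given $D^0$ in place of $D$. Apply (\ref{group}) for each value of $(\omega,G,g_1,\ldots,g_n)$ and average. This bounds the true acceptance probability by $e^{k\epsilon}(P^0+k\delta)$. It remains to show that $P^0\le e^{-d/20}$.

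For $i\notin J$,
$$W_i+100Gz_i=(g_i+e_i\omega)+100\big(G+\omega\ell^\T/100\big)z_i .$$
Thus $D^0$ is a fixed function of the array
$$\Xi=\big(G+\omega\ell^\T/100,\ (g_i+e_i\omega)_{i\notin J}\big).$$
Given $\omega$, this is a standard Gaussian array shifted by a vector of squared length
$$\Lambda=\|\ell\|^2/10^4+\sum_{i\notin J}e_i^2\le p/50 .$$

Consider a reference experiment in which $\Xi$ is not shifted. There $\hat w$ is independent of $\omega$. Acceptance implies
$$\sqrt2\,\omega^\T\hat w\ge\|\hat w\|^2+\tfrac14\ge\|\hat w\|,$$
and in particular $\hat w\ne0$. By Hoeffding's inequality for $\omega$, this has probability at most $e^{-p/4}$. The likelihood ratio of the shifted experiment to the reference experiment has second moment $e^\Lambda$. By Cauchy--Schwarz,
$$P^0\le e^{\Lambda/2-p/8}\le e^{-p/10}=e^{-d/20}.\qedhere$$
\end{proof}

The next theorem contains part (b) of Theorem \ref{main} as the case $\delta=0$.

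\begin{theorem}\label{hard}
Assume Conjecture \ref{conj} and fix $\eta>0$. Let $0<\epsilon\le1$, $0\le\delta\le n^{-2}$ and $m=\min\{d,\log(1/\delta)\}$. If
$$d\le n\le d^{-\eta}(dm/\epsilon)^{2/3},$$
then no polynomial-time estimator satisfies the hypotheses of Theorem \ref{red} for all large even $d$.
\end{theorem}
\begin{proof}
Suppose that one does, and put $k=\lfloor m/(40\epsilon)\rfloor$. The bounds on $n$ give
$$m/\epsilon\ge d^{3\eta/2-1}n^{3/2}\ge\sqrt d,$$
so $k\to\infty$. By Theorem \ref{red}, Algorithm 3 accepts a null matrix with probability at least $2/3-o(1)$. It accepts any $k$-fittable matrix with probability at most $e^{-d/40}+\min\{k,n\}\delta^{39/40}=o(1)$. If $k\ge n$, every matrix is $k$-fittable, which is a contradiction. So $k<n$ for all large $d$.

Take $\rho=k/(2n)$. Then $p^{\eta-1}\sqrt n\le\rho\le1/2$ for large $p$. Draw $Z$ from the planted distribution, and write $v=(v_0,v')\in\R\times\R^p$. Let $J=\{i:\lambda_i>0\}$ and $\ell=-v'/v_0$.

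Since $|J|$ is binomial with mean $k/2$, we have $|J|\le k$ with probability $1-o(1)$. Since $\sqrt p\,v_0$ converges in law to $N(0,1)$, we have $|v_0|\ge1/(10\sqrt p)$ with probability at least $0.92-o(1)$. On that event $\|\ell\|\le10\sqrt p$ and
$$\sum_{i\notin J}(y_i-\ell^\T z_i)^2\le100p\sum_{i\notin J}(Zv)_i^2 .$$
The right side has mean at most $100p/n\le100$, so it is at most $p/100$ with probability $1-o(1)$.

Hence $Z$ is $k$-fittable with probability at least $0.9$, and it is accepted with probability at most $0.1+o(1)$. Algorithm 3 runs in polynomial time, contradicting the conjecture.
\end{proof}

Part (ii) of Theorem \ref{red} holds for every fittable matrix. So the lower bound needs less than Conjecture \ref{conj}: it is enough that no efficient test accepts Gaussian matrices while rejecting all $k$-fittable ones. The normalization $\|X_i\|_1\le1$ of \cite{CMT} does not avoid the lower bound either. It holds with high probability after the covariates are divided by a polynomial in $d$, and this changes $\kappa$ only polynomially.

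\section{Comparison of results}

Table \ref{tab} lists sample sizes for constant $\alpha$ and $\epsilon$, with $\kappa\ge10^7d$ polynomial in $d$. It is stated for Gaussian errors, where all the results apply.

\begin{table}[htbp]
\centering
\caption{Number of records for success probability $2/3$}\label{tab}
\begin{tabular}{llll}
\toprule
Privacy&Time&Records&Source\\
\midrule
$\delta=1/\mathrm{poly}(d)$&polynomial&$\tilde O(d)$&\cite{Brown}\\
pure&exponential&$\tilde O(d)$&Section 3.2\\
pure&polynomial&$\tilde O(d^2)$&\cite{ABMT}\\
pure&polynomial&$\tilde O(d^{4/3})$&Theorem \ref{acc2}\\
pure&polynomial&at least $d^{4/3-o(1)}$&Theorem \ref{hard} (conditional)\\
\bottomrule
\end{tabular}
\end{table}

Even without privacy, order $d/\alpha^2$ records are necessary. For constant $\epsilon$, and under Conjecture \ref{conj}, the polynomial-time sample complexity of purely private median regression in model (\ref{model}) is therefore
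$$d^{4/3}+d/\alpha^2,$$
up to logarithmic factors and a factor $d^{o(1)}$. Theorem \ref{hard} also shows that the obstruction starts before $\delta$ reaches zero: for any fixed $\eta>0$, a nearly linear sample size is ruled out once $\delta\le\exp(-d^{1/2+\eta})$.

Three limitations remain. The upper bound assumes centred Gaussian covariates and no intercept. The term $d/(\alpha^2\epsilon)$ is not claimed to be optimal when both $\alpha$ and $\epsilon$ are small. Finally, Algorithm 1 solves large semidefinite programs and its constants are not practical, so no simulation is reported.

\end{document}
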